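# How Much Does Nonconvexity Gain in Robust Principal Component Analysis? Sharp Thresholds for the $\ell_1$ and Transformed $\ell_1$ Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave surrogates for rank and cardinality, such as transformed $\ell_1$ (TL1), are reported to outperform the nuclear norm plus $\ell_1$ model (L1) in robust principal component analysis, most visibly under non-uniform sampling. We determine the size of this advantage for corruptions with arbitrary support. An $n\times n$ matrix of rank $r$ with Gaussian factors is observed at $\omega(nr\log n)$ random entries. An adversary who sees the matrix and the sample then corrupts a fraction $\alpha$ of the observations in each row and column. For ranks from polylogarithmic to nearly linear, we prove three results. First, under uniform sampling L1 has the sharp exact-recovery threshold $\alpha=\sqrt{2/(\pi r)}$, whereas earlier guarantees for arbitrary supports have order $1/r$. We also find its threshold under non-uniform product sampling. Second, every pair of concave spectral and entrywise penalties, including rank plus cardinality itself, fails beyond $1/\sqrt r$. Third, TL1 with small shape parameters reaches $1/\sqrt r$ under all these sampling schemes, and does so for almost every matrix of rank $r$, however coherent. The largest possible gain from concavity in the Gaussian model is therefore the factor $\sqrt{\pi/2}\approx1.25$ under uniform sampling, and it grows at least linearly with the imbalance of the sampling.

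**Keywords:** Robust principal component analysis, Transformed $\ell_1$ regularization, Exact recovery, Adversarial corruption, Non-uniform sampling, Sharp threshold.

## 1 Introduction

Robust principal component analysis (RPCA) splits a data matrix into a low-rank part $L_0$ and a sparse part $S_0$. The standard convex model, called L1 below, minimizes a weighted sum of the nuclear norm and the $\ell_1$ norm [3, 4]. It corrects a constant fraction of errors when their positions are random [3]. In applications such as video, however, the errors form contiguous regions.

For arbitrary positions, the known guarantees allow a fraction of order at most $1/r$ in each row and column. This is so for L1 [5, 12] and for iterative nonconvex methods [6, 17]. The order $1/r$ is optimal over all incoherent matrices, since a block diagonal matrix can be both sparse and of low rank. That example does not tell us what L1 achieves on a typical matrix.

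Many papers replace the two norms by concave penalties, or work with rank and cardinality directly [14, 16]. Zhao, Zhang, Wang and Lou [25] apply the transformed $\ell_1$ (TL1) penalty to both components. They allow non-uniform sampling and assume nothing about incoherence or the pattern of the corruptions. Their experiments favor TL1 over L1, especially under non-uniform sampling. Their error bounds are no better than those of L1 and, as they point out, do not vanish in the absence of noise. This leaves the question behind such models open: **how many more corruptions can a concave penalty correct than the convex one, and where does the gain come from?**

For error correction in linear regression, the corresponding question has a sharp answer [7, 24]. We know of no such answer for RPCA. The sharp demixing theory in [2] assumes randomly oriented components, and the recent landscape analysis in [9] assumes a random support. Non-uniform sampling is known to hurt the nuclear norm in matrix completion [20], but that work does not concern corruptions.

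Our **contributions** are three-fold.

1. **A ceiling for all concave penalties.** One square block, occupying slightly more than a fraction $1/\sqrt r$ of the observations in its rows and columns, defeats every concave model under every tuning (Section 3.1).
2. **The sharp threshold of L1.** Under uniform sampling, L1 corrects a fraction $\sqrt{2/(\pi r)}$ and no more. For Gaussian factors this improves the earlier guarantees by a factor of order $\sqrt r$. Under non-uniform sampling the constant is given by a semidefinite program of fixed size (Section 3.2).
3. **Optimality of TL1.** With small shape parameters, TL1 attains the ceiling. It is unaffected by the imbalance of the sampling and by the coherence of $L_0$ (Section 3.3).

The main technical step is a dual certificate that can be erased on any sparse set at negligible cost in spectral norm. Its construction borrows the choice of scales in strong regularity lemmas [1, 21] and the truncation iteration of Lyubarskii and Vershynin [15]. The analysis of TL1 uses dimension counts of the kind familiar from matrix rigidity [23], and counts zero patterns as in [8, 18].

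## 2 The models

### 2.1 Problem setup

Let $L_0\in\mathbb R^{n\times n}$ have rank $r$. The index set $[n]$ is divided into $q$ classes of sizes $\tau_1n,\dots,\tau_qn$. Each index $i$ has a weight $w_i>0$ that depends only on its class, and $\sum_iw_i=n$. The smallest and largest weights are $w_-$ and $w_+$. Entry $(i,j)$ belongs to the observed set $\mathcal O$ with probability $pw_iw_j\le1$, independently of the other entries. Uniform sampling is the case $q=1$. Full observation is the case $q=p=1$.

We call a row or a column a *line*. A set $\Omega\subseteq\mathcal O$ is *$\alpha$-admissible* if each line with index $i$ contains at most $\alpha\,npw_i$ of its elements. Here $npw_i$ is the expected number of observations in that line. A matrix $S_0$ is $\alpha$-admissible if its support is. We observe $M=L_0+S_0$ on $\mathcal O$. The support and values of $S_0$ may depend on both $L_0$ and $\mathcal O$.

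**Notations.** The spectral and nuclear norms are $\|A\|$ and $\|A\|_*$, and $\|A\|_1,\|A\|_\infty$ are entrywise norms. We write $|x|$ for the Euclidean norm, $A_i$ for a row and $A^j$ for a column. The matrix $A_\Omega$ equals $A$ on $\Omega$ and zero elsewhere. The entrywise product is $\circ$, and $J$ is the all-ones matrix.

Let $L_0=U\Sigma V^\top$ be a compact singular value decomposition, $P=UU^\top$ and $Q=VV^\top$. Put $P_{T^\perp}A=(\mathrm{Id}-P)A(\mathrm{Id}-Q)$ and $P_TA=A-P_{T^\perp}A$. The range of $P_T$ is the tangent space $T$. Throughout,
$$h=n/\sqrt r,\qquad c_0=\sqrt{2/\pi}.$$
The abbreviation w.h.p. means with probability tending to one. Constants $c,C>0$ may depend on the class proportions, the weights and the fixed numbers $\kappa,\lambda$ below, but not on $n,r,p$.

### 2.2 Problem formulation

A *concave pair* consists of concave nondecreasing functions $f,g$ on $[0,\infty)$ with $f(0)=g(0)=0$ and $g\not\equiv0$. A jump at zero is allowed. The associated estimator minimizes
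$$\mathcal Q_{f,g}(L)=\sum_{j}f(\sigma_j(L))+\frac1p\sum_{(i,j)\in\mathcal O}g(|M_{ij}-L_{ij}|)\tag{1}$$
and sets $\hat S=(M-\hat L)_{\mathcal O}$. The main examples are:

- **L1:** $f(x)=Kx$ and $g(x)=x$.
- **Rank plus cardinality:** $f(x)=K\mathbf 1\{x>0\}$ and $g(x)=\mathbf 1\{x>0\}$.
- **TL1:** $f=K\psi_{a_1}$ and $g=\psi_{a_2}$, where $\psi_a(x)=(a+1)x/(a+x)$.

The last is the noise-free form of the estimator in [25], with the squared loss replaced by an exact fit. Schatten quasi-norms, logarithmic penalties, capped $\ell_1$, SCAD and MCP are also covered.

A pair *corrects a fraction $\alpha$* if $L_0$ is the unique minimizer of (1) for every $\alpha$-admissible $S_0$. Both components are then recovered exactly.

## 3 Theoretical properties

**Assumption 1.** The class proportions and weights are fixed, and $\mathcal O$ is independent of $L_0$. As $n\to\infty$, we have $r\to\infty$ and $np/(r\log n)\to\infty$.

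**Assumption 2.** $L_0=XY^\top/\sqrt r$, where $X,Y\in\mathbb R^{n\times r}$ have independent standard normal entries. Moreover, $r/\log^3n\to\infty$ and $r\log^2n/n\to0$.

Under Assumption 2, the entries of $L_0$ have unit variance and its nonzero singular values are $(1+o(1))h$ w.h.p. Up to scale, this is the distribution simulated in [25]. All proofs are in Appendix A.

### 3.1 A ceiling for concave penalties

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\kappa>1$. There is a deterministic set $\mathcal D\subset[n]$ for which the following holds w.h.p. The corruption $S_0=(\mathbf 1_{\mathcal D}\mathbf 1_{\mathcal D}^\top)_{\mathcal O}$ is $\kappa/\sqrt r$-admissible, and there is no concave pair for which $L_0$ minimizes (1).*

The same data defeat all pairs, so data-driven tuning does not help. If the spectral penalty is weak, it absorbs the block into the low-rank part. If it is strong enough to prevent this, it prefers the zero matrix to $L_0$.

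The obstruction is not peculiar to Gaussian factors.

**Proposition 1.** *Let $L_0$ be any fully observed matrix of rank $r$, and let $k\le n$ be a positive integer. If some concave pair corrects a fraction $k/n$, then*
$$\frac kn\le\min_{1\le i\le j\le r}\ \frac{\sigma_i(L_0)}{\sigma_j(L_0)\sqrt{j-i+1}}.$$
*If an L1 pair does so, then $k/n\le1/\sqrt{\mu r}$, where $\mu=\frac nr\max_i|U_i|^2$ is the coherence.*

### 3.2 The sharp threshold of the convex model

Let $\mathcal B$ be the space of $n\times n$ matrices that are constant on each product of two classes. Define $\gamma$ as the largest number for which some $\Theta\in\mathcal B$ satisfies
$$|\Theta_{ij}|\le w_iw_j,\qquad\Theta\mathbf 1=\Theta^\top\mathbf 1=\gamma n\mathbf 1,\qquad\|\Theta\|\le\gamma n.\tag{2}$$
This is a semidefinite program in $q^2+1$ variables, and its value does not depend on $n$. The choice $\Theta=w_-^2J$ and the row sums of the lightest class give $w_-^2\le\gamma\le w_-$. In particular, $\gamma=1$ under uniform sampling. Set
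$$\kappa_1=\sqrt{\frac2\pi}\,\frac{\gamma}{w_+}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) Fix $0<\kappa<\kappa_1$ and $\lambda\in(w_+\kappa,\,c_0\gamma)$. Then w.h.p. the L1 model with $K=\lambda h$ corrects a fraction $\kappa/\sqrt r$. On the same event, suppose that $M=L_0+S_0+E$ on $\mathcal O$, where $S_0$ is $\kappa/\sqrt r$-admissible and $E$ is arbitrary. Then every minimizer satisfies*
$$\frac{\|\hat L-L_0\|_1}{n^2}\le C\,\frac{\|E_{\mathcal O}\|_1}{pn^2}.\tag{3}$$

*(ii) Fix $\kappa>\kappa_1$. Then w.h.p. there is a $\kappa/\sqrt r$-admissible $S_0$ for which $L_0$ does not minimize the L1 objective for any $K$.*

Thus the mean absolute error is at most a constant times the mean absolute noise, whatever the size of the corruptions. The threshold does not depend on $p$, down to sample sizes within essentially one logarithm of the number of parameters.

### 3.3 TL1 attains the ceiling

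The next result needs neither Gaussian factors nor incoherence. *Generic* means that $L_0=XY^\top$ with $(X,Y)$ outside a Lebesgue-null subset of $\mathbb R^{2nr}$. This null set depends only on $n$ and $r$. The matrices in Assumption 2 are almost surely generic.

**Theorem 3.** *Suppose Assumption 1 holds and $L_0$ is generic. Fix $0<\kappa<\lambda<1$. Then w.h.p., uniformly in $L_0$, the rank plus cardinality model with $K=\lambda^2h^2$ corrects a fraction $\kappa/\sqrt r$.*

As in [25], we bound the entries of the estimator when we pass to TL1.

**Corollary 1.** *Let $\zeta\ge\|L_0\|_\infty+1$, and minimize the TL1 objective over $\|L\|_\infty\le\zeta$.*

*(i) On the event of Theorem 3, take $K=\lambda^2h^2$. There is $a_0>0$ such that, for all $a_1,a_2\le a_0$, the unique minimizer is $L_0$ for every $\kappa/\sqrt r$-admissible $S_0$ whose nonzero entries have magnitudes in $[1/\zeta,\zeta]$.*

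*(ii) On the event of Theorem 2(i), take $K=\lambda h$. There is $a_\infty$ such that, for all $a_1,a_2\ge a_\infty$, the unique minimizer is $L_0$ for every $\kappa/\sqrt r$-admissible $S_0$ with $\|S_0\|_\infty\le\zeta$.*

*The numbers $a_0,a_\infty$ may depend on $L_0,\mathcal O$ and $\zeta$, but not on $S_0$.*

The corruption and the competing matrices in the proof of Theorem 1 satisfy these magnitude restrictions. The range $\kappa<1$ in part (i) is therefore sharp.

### 3.4 The gain from nonconvexity

Let $\alpha_{\rm L1}$ be the supremum of the fractions corrected by L1 pairs, and let $\alpha_{\rm conc}$ be the supremum over all concave pairs. Theorems 1–3 give the following.

**Corollary 2.** *Under Assumptions 1 and 2, $\sqrt r\,\alpha_{\rm L1}\to\kappa_1$ and $\sqrt r\,\alpha_{\rm conc}\to1$ in probability. Hence*
$$\frac{\alpha_{\rm conc}}{\alpha_{\rm L1}}\longrightarrow\sqrt{\frac\pi2}\,\frac{w_+}{\gamma}\ \ge\ \sqrt{\frac\pi2}\,\frac{w_+}{w_-}.$$

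Under uniform sampling, even a global solution of the rank plus cardinality problem corrects only about 25% more errors than its convex relaxation. For the class weights $2:4:1$ used in the simulations of [25], the limit exceeds five. Those simulations have small rank and do not search for the worst support, so the comparison with them is only qualitative.

Coherence is a second source of gain. For fully observed generic matrices satisfying Assumption 1, Proposition 1 and Theorem 3 show that the ratio is at least of order $\sqrt\mu$.

**Remark 1.** The ceiling is not an identifiability limit. If the competitors are restricted to rank at most $r$, the proof of Theorem 3 only requires $\alpha\le c$. The loss of a factor $\sqrt r$ comes from using a concave penalty in place of a rank constraint.

## 4 Conclusion and future work

For matrices with Gaussian factors and arbitrarily placed corruptions, we have found the exact thresholds of the convex RPCA model and of the best concave model. Both have order $1/\sqrt r$, and TL1 with small shape parameters is optimal among concave penalties. Its main advantage is that it is insensitive to unbalanced sampling and to coherence.

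The TL1 results concern global minimizers at the two ends of the parameter range. They give neither an efficient algorithm nor explicit values of $a_0$ and $a_\infty$, and the exact threshold for intermediate shape parameters remains open. Our convex benchmark is the unweighted model used in [25]; we have not analyzed nuclear norms weighted by the design. Finally, the proof of Theorem 2 gives no useful rate of convergence to the threshold.

## Appendix A: Theoretical proofs

Write $k=\kappa h$. A $\kappa/\sqrt r$-admissible set then has at most $pkw_i$ elements in a line with index $i$. For $\mathcal A\subseteq[n]^2$, put
$$w(\mathcal A)=\sum_{(i,j)\in\mathcal A}w_iw_j,\qquad\hat w(\mathcal A)=|\mathcal A\cap\mathcal O|/p.$$
W.h.p. $\hat w([n]^2)=(1+o(1))n^2$. A set has *degree at most $d$* if every line contains at most $d$ of its elements.

We use the following standard facts.

- **(F1)** If all lines of $A$ have $\ell_1$ norm at most $d$, then $\|A\|\le d$.
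- **(F2)** If the rows of $A'$ have norm at most $a$ and the columns of $A''$ have norm at most $b$, then $\|(A'A'')\circ Z\|\le ab\|Z\|$ [11].
- **(F3)** For concave nondecreasing $f$ with $f(0)=0$, the map $A\mapsto\sum_jf(\sigma_j(A))$ is subadditive [19]. The case of a jump at zero follows by a limit.
- **(F4)** For independent random vectors $\xi_i\in\mathbb R^n$, we have $\mathbb E\|\sum\xi_i\xi_i^\top\|\le C(\|\sum\mathbb E\xi_i\xi_i^\top\|+\log n\cdot\mathbb E\max|\xi_i|^2)$ [22].
- **(F5)** A family of $n^2$ polynomials of degree at most two in $m$ variables has at most $\binom{2n^2+m}{m}\le(3n^2)^m$ zero patterns [18].

### A.1 Auxiliary lemmas

Lemmas 1–4 are stated under Assumptions 1 and 2. Let $X_a,Y_a$ consist of the rows in class $a$, with polar decompositions $X_a=U^{(a)}R_a$ and $Y_a=V^{(a)}R'_a$. The matrices $U^{(a)},V^{(a)}$ are independent uniform orthonormal frames, and they are independent of the positive factors.

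Let $\tilde U,\tilde V$ be the block diagonal matrices formed from these frames. Define $\tilde P,\tilde Q,P_{\tilde T},P_{\tilde T^\perp}$ from them as in Section 2.1. Then $P\preceq\tilde P$ and $Q\preceq\tilde Q$. Let $\rho(m)$ be the largest spectral norm of a submatrix consisting of at most $m$ rows of $\tilde U$ or of $\tilde V$.

**Lemma 1.** *The following statements hold w.h.p.*

*(a) The rows of $U,V,\tilde U,\tilde V$ have norm $O(\sqrt{r/n})$. If $\Xi\in\mathcal B$ has fixed block values $\Xi_{ab}$ and $\bar\Xi=(\sqrt{\tau_a\tau_b}\,\Xi_{ab})_{a,b}$, then*
$$\Xi\circ L_0=h\,\tilde U\big(\bar\Xi\otimes\mathrm{Id}_r+O(\sqrt{r/n})\big)\tilde V^\top,\tag{4}$$
*with the error measured in spectral norm. In particular, $\|\Xi\circ L_0\|_*=\sqrt r\,(\|\Xi\|_*+o(n))$.*

*(b) For all $1\le m\le n$, we have $\rho(m)^2\le C(r+m\log(en/m))/n$.*

*(c) For $\Xi$ as in (a), we have $p^{-1}\|(\Xi\circ L_0)_{\mathcal O}\|_1=c_0\sum w_iw_j|\Xi_{ij}|+o(n^2)$.*

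*(d) The matrix $N=\operatorname{sign}(L_0)-c_0L_0$, with the sign taken entrywise, satisfies $\|N\|=o(h)$ and $\|P_{\tilde T}N\|_\infty=o(1)$.*

*Proof.* The usual bounds on Gaussian singular values show that $R_a$ and $R_a'$ equal $\sqrt{\tau_an}\,(\mathrm{Id}+O(\sqrt{r/n}))$. The rows $x_i,y_j$ of $X,Y$ have norm $\sqrt r+O(\sqrt{\log n})$. Since $\Xi$ and $n\bar\Xi$ have the same nonzero singular values, (a) follows.

A fixed set of $m$ Gaussian rows has spectral norm above $\sqrt m+\sqrt r+t$ with probability at most $e^{-t^2/2}$. A union bound gives (b).

In (c), $\mathbb E|(L_0)_{ij}|\to c_0$, and summands that share no line are independent. The variance is therefore $O(n^3+n^2/p)=o(n^4)$.

For (d), put $\hat y_j=y_j/|y_j|$ and $N'_{ij}=\operatorname{sign}\langle x_i,\hat y_j\rangle-c_0\langle x_i,\hat y_j\rangle$. The difference $N-N'$ is $L_0$ times a diagonal matrix of norm $o(1)$. Given $Y$, the rows of $N'$ are independent and centered, with covariance entries
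$$\tfrac2\pi\big(\arcsin\langle\hat y_j,\hat y_l\rangle-\langle\hat y_j,\hat y_l\rangle\big).$$
We have $|\arcsin t-t|\le|t|^3$, and $\mathbb E\langle\hat y_j,\hat y_l\rangle^6\le15/r^3$ for $j\ne l$. Bounding the off-diagonal part in Frobenius norm shows that the covariance has norm at most $1+O_P(nr^{-3/2})$. Also, $|N_i'|\le\sqrt n+C\sqrt{n/r}\,|x_i|$ for the typical $Y$ described above. By (F4),
$$\|N'\|^2=O_P(n^2r^{-3/2}+n\log n)=o_P(h^2).$$

For the entrywise bound, restrict to one block of two classes. Keep the names $X,Y,N,P,Q$ for its matrices and projectors. Let $v_i=\varphi(x_i)$, where the function $\varphi$ may depend on $Y$. The leave-one-out identity for least squares is
$$(Pv)_i=P_{ii}v_i+(1-P_{ii})\,x_i^\top\Big(\sum_{l\ne i}x_lx_l^\top\Big)^{-1}\sum_{l\ne i}x_lv_l.$$
The vector multiplying $x_i^\top$ is independent of $x_i$. Hence, with probability $1-O(n^{-3})$,
$$\|Pv\|_\infty\le C\,\frac rn\|v\|_\infty+C\sqrt{\log n}\,\frac{|X^\top v|}{n}.\tag{5}$$

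First take $v=N^j$, so that $\|v\|_\infty\le C\sqrt{\log n}$ and $|v|\le C\sqrt n$. With $z_i=\langle x_i,\hat y_j\rangle$, the component of $X^\top v$ along $\hat y_j$ is
$$\sum_i\big(|z_i|-c_0|y_j|z_i^2/\sqrt r\big)=O\big(n\sqrt{(\log n)/r}\big).$$
Given $Y$ and the $z_i$, the orthogonal component has law $\mathcal N(0,|v|^2\mathrm{Id}_{r-1})$, so its norm is $O(\sqrt{nr})$. Put $\delta=\sqrt{(\log n)/r}+\sqrt{r/n}$. A union bound in (5) gives $\|PN\|_\infty\le C\delta\sqrt{\log n}$. The same bound holds for $NQ$ by symmetry.

Now apply (5) to $v=(NQ)^j$, using $|X^\top v|\le Cn\|v\|_\infty$. This gives $\|PNQ\|_\infty\le C\delta\log n$, which is $o(1)$ by Assumption 2. ∎

The next lemma gives a certificate for the uncorrupted problem.

**Lemma 2.** *Fix $0<\lambda<c_0\gamma$ and let $K=\lambda h$. There is a constant $s>0$ such that w.h.p. some matrix $F_0=Z_0+W_0$, with $Z_0=\tilde PZ_0\tilde Q$ and $W_0=P_{\tilde T^\perp}W_0$, satisfies*
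$$P_TZ_0=KUV^\top,\quad\|P_{T^\perp}Z_0\|\le(1-s)K,\quad\|W_0\|=o(h),\quad|(F_0)_{ij}|\le w_iw_j-s.$$

*Proof.* Let $\Theta^*$ satisfy (2), and put $\gamma'=\lambda/c_0<\gamma$. For a small constant $s_0>0$, the matrix
$$\Theta=(\gamma'/\gamma)\big((1-s_0)\Theta^*+s_0\gamma J\big)$$
satisfies $|\Theta_{ij}|<w_iw_j$. The matrix $\Xi=\Theta-\gamma'J$ has zero line sums and $\|\Xi\|\le(1-s_0)\gamma'n$. Define
$$Z_0=KUV^\top+c_0P_{T^\perp}(\Xi\circ L_0),\qquad W_0=\Theta\circ P_{\tilde T^\perp}N.$$
Multiplication by $\Theta$ commutes with $P_{\tilde T^\perp}$, because $\tilde P,\tilde Q$ are block diagonal. The two spectral bounds follow from Lemma 1(a) and (d).

In the coordinates $\tilde U,\tilde V$, both $P$ and $Q$ equal $\sqrt\tau\sqrt\tau^{\top}\otimes\mathrm{Id}_r+O(\sqrt{r/n})$, where $\sqrt\tau=(\sqrt{\tau_a})_a$. Moreover, $\bar\Xi\sqrt\tau=\bar\Xi^\top\sqrt\tau=0$ and $\|L_0-hUV^\top\|=O(\sqrt n)$. Thus (4) gives
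$$Z_0-c_0\Theta\circ L_0=\tilde U\Delta\tilde V^\top,\qquad\|\Delta\|=O(\sqrt n).$$
The matrix $\Delta$ depends only on the positive factors $R_a,R_a'$, so it is independent of the frames. A row of a uniform frame has inner product $O(|z|\sqrt{(\log n)/n})$ with a fixed vector $z$, with probability $1-O(n^{-3})$. Hence $\|\tilde U\Delta\tilde V^\top\|_\infty=O(\sqrt{r(\log n)/n})=o(1)$.

Together with Lemma 1(d), this gives $\|F_0-\Theta\circ\operatorname{sign}(L_0)\|_\infty=o(1)$, which proves the last bound. ∎

The next two lemmas are deterministic on the events above, and hold simultaneously for all $\Omega$. In both, $d$ is an integer with $d\asymp h$, so that $\rho(2d)=o(1)$.

Simply setting $F_0$ to zero on $\Omega$ can change it by order $d$ in spectral norm, which would lose the sharp constant. Lemma 3 avoids this loss.

**Lemma 3 (Erasing).** *Fix $\epsilon>0$. For all large $n$ and every $\Omega$ of degree at most $d$, there is a matrix $F_1$ that vanishes on $\Omega$ and satisfies*
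$$|(F_1)_{ij}|\le|(F_0)_{ij}|+\epsilon,\qquad\|F_1-F_0\|\le\epsilon d.$$
*Every line of $F_1-F_0$ has $\ell_1$ norm at most $C_\epsilon d$.*

*Proof.* After rescaling, we may assume $\|F_0\|_\infty\le1$. It suffices to prove the spectral bound with $5\epsilon d$.

Put $B=(F_0)_\Omega$, so that $\|B\|\le d$. For an integer $t\ge1$, define
$$B^{(t)}=B-(\mathrm{Id}-BB^\top/d^2)^tB=BA^{(t)}B,\qquad A^{(t)}=d^{-2}B^\top\sum_{l=0}^{t-1}(\mathrm{Id}-BB^\top/d^2)^l.$$
Then $\|A^{(t)}\|\le t/d$ and $\|B-B^{(t)}\|\le d/\sqrt t$. Every line of $B-B^{(t)}$ has $\ell_1$ norm at most $2^td$.

The matrix $B^{(t)}$ is obtained by multiplying each singular value of $B$ by a factor in $[0,1]$ that increases with $t$. Its lines therefore have norm at most $\sqrt d$. For the same reason, any increasing sequence $(t_m)$ satisfies
$$\sum_m|D^{(m)}_i|^2\le|B_i|^2\le d,\qquad D^{(m)}=B^{(t_{m+1})}-B^{(t_m)}.\tag{6}$$

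By (F2), $\|B^{(t)}\circ Z\|\le t\|Z\|$ for every $Z$. There is a better bound for $Z_0=\tilde U\Gamma\tilde V^\top$. For unit vectors $x,y$,
$$x^\top(B^{(t)}\circ Z_0)y=\sum_{l,m}A^{(t)}_{lm}\big\langle\tilde U^\top(x\circ B^l),\ \Gamma\tilde V^\top(y\circ B_m^\top)\big\rangle\le t\rho(d)^2\|\Gamma\|.$$
Here we used that each $x\circ B^l$ has at most $d$ nonzero entries and that $\sum_l|x\circ B^l|^2\le d$, and likewise for $y$. Consequently, $\|B^{(t)}\circ F_0\|=o(d)$ for each fixed $t$.

Define a mask with entries in $[0,1]$ by
$$\Lambda^{(t)}_{ij}=1-\exp\big(-(B^{(t)}_{ij}/\epsilon)^2\big).$$
Its line sums are at most $d/\epsilon^2$. Expand the exponential in entrywise powers and put $b_t=e^{t^2/\epsilon^2}$. The two preceding bounds give
$$\|\Lambda^{(t)}\circ Z\|\le b_t\|Z\|,\qquad\|\Lambda^{(t)}\circ F_0\|=o(d).\tag{7}$$

Let $F^{(t)}=(J-\Lambda^{(t)})\circ(F_0-B+B^{(t)})$. Since $|u|e^{-u^2/\epsilon^2}\le\epsilon$, we have $|F^{(t)}_{ij}|\le|(F_0-B)_{ij}|+\epsilon$.

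Choose an increasing sequence with $t_1\ge\epsilon^{-2}$ and $t_{m+1}\ge(b_{t_m}/\epsilon)^2$. Then
$$F^{(t_m)}-F_0=-\Lambda^{(t_m)}\circ F_0-(B-B^{(t_m)})+\Lambda^{(t_m)}\circ(B-B^{(t_{m+1})})+\Lambda^{(t_m)}\circ D^{(m)}.$$
Average this identity over $m\le m_0=\lceil\epsilon^{-4}\rceil$. By (7) and the choice of the $t_m$, each of the first three terms has norm at most $\epsilon d$ for large $n$. For the last term, (6) and Cauchy–Schwarz give
$$\frac1{m_0}\sum_mx^\top(\Lambda^{(t_m)}\circ D^{(m)})y\le\frac1{m_0}\Big(\sum_{m,i,j}x_i^2(D^{(m)}_{ij})^2\Big)^{1/2}\Big(\sum_{m,i,j}y_j^2(\Lambda^{(t_m)}_{ij})^2\Big)^{1/2}\le\frac{d}{\epsilon\sqrt{m_0}}\le\epsilon d.$$

The average of the $F^{(t_m)}$ has entries of size at most $\epsilon$ on $\Omega$. Set them to zero to obtain $F_1$. By (F1), this costs at most another $\epsilon d$. Finally, the lines of $F_1-F_0$ have $\ell_1$ norm at most $(\epsilon^{-2}+2^{t_{m_0}}+\epsilon)d$. ∎

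For $\omega>0$, define the norm
$$[Z]=\max\Big\{\frac{\|Z\|}d,\ \max_i\frac{|Z_i\tilde V|}{\omega\sqrt d},\ \max_j\frac{|\tilde U^\top Z^j|}{\omega\sqrt d}\Big\}.$$

**Lemma 4 (Correcting the tangent component).** *For each $\epsilon\in(0,1/2)$ there is $\omega>0$ with the following property. For all large $n$, every $\Omega$ of degree at most $d$ and every $Z$ with $[Z]\le1$, there is a matrix $G$ such that*
$$G_\Omega=0,\qquad P_{\tilde T}G=P_{\tilde T}Z,\qquad\|G\|_\infty\le\epsilon,\qquad\|P_{\tilde T^\perp}G\|\le2\epsilon d.$$

*Proof.* We first construct $G'$ with
$$G'_\Omega=0,\qquad\|G'\|_\infty\le\epsilon/4,\qquad[P_{\tilde T}Z-G']\le\epsilon.\tag{8}$$
Put $A=Z\tilde V$, $B=\tilde U^\top Z$ and $\Gamma=\tilde U^\top A=B\tilde V$. Then $P_{\tilde T}Z=A\tilde V^\top+\tilde UB-\tilde U\Gamma\tilde V^\top$.

Let $\nu\ge1$. Obtain $\check U$ from $\tilde U$ by zeroing the rows with $|\tilde U_iB|>\nu\omega\sqrt d$. Obtain $\check V$ from $\tilde V$ by zeroing the rows with $|A\tilde V_j^\top|>\nu\omega\sqrt d$. Since $\|A\|_F^2,\|B\|_F^2\le n\omega^2d$, at most $n/\nu^2$ rows are zeroed in each case. Set
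$$Z'=A\check V^\top+\check UB-\check U\Gamma\check V^\top,\qquad\varrho=\rho(n/\nu^2).$$
Every line of $Z'$ has norm at most $3\nu\omega\sqrt d$, and $\|P_{\tilde T}Z-Z'\|\le4\varrho d$. Furthermore,
$$(P_{\tilde T}Z-Z')\tilde V=(A-\check U\Gamma)(\mathrm{Id}-\check V^\top\tilde V)$$
has rows of norm at most $2\nu\varrho^2\omega\sqrt d$. The corresponding column bound follows by symmetry.

By Lemma 1(b), $\nu\varrho^2\le C\nu^{-1}\log(e\nu^2)+o(1)$. We may thus fix $\nu=\nu(\epsilon)$ so that $[P_{\tilde T}Z-Z']\le\epsilon/2$. Take $\omega=\epsilon/(12\nu)$, so that the lines of $Z'$ have norm at most $\epsilon\sqrt d/4$.

Obtain $G'$ from $Z'$ by deleting the entries in $\Omega$ and those of magnitude above $\epsilon/4$. Each line of $R=Z'-G'$ has at most $2d$ nonzero entries and $\ell_1$ norm at most $\epsilon d/2$. Hence $\|R\|\le\epsilon d/2$ and $|R_i\tilde V|\le\rho(2d)\epsilon\sqrt d/4$, with the same bound for columns. Thus $[R]\le\epsilon/2$ for large $n$, which proves (8).

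Now start from $Z^{(0)}=Z$, apply (8) after rescaling to obtain $G^{(m)}$, and put $Z^{(m+1)}=P_{\tilde T}Z^{(m)}-G^{(m)}$. Then $[Z^{(m)}]\le\epsilon^m$ and $\|G^{(m)}\|_\infty\le\epsilon^{m+1}/4$. For $G=\sum_{m\ge0}G^{(m)}$, the tangent components telescope to $P_{\tilde T}Z$, while $P_{\tilde T^\perp}G=-\sum_{m\ge1}P_{\tilde T^\perp}Z^{(m)}$. The stated bounds follow. ∎

The last two lemmas are used for Theorem 3. The first limits how much of an admissible set a matrix can cover.

**Lemma 5.** *If $H$ has support $\mathcal A$ and $\Omega$ is $k/n$-admissible, then*
$$\hat w(\mathcal A\cap\Omega)\le k\sqrt{\operatorname{rank}(H)\,w(\mathcal A)}.$$

*Proof.* Discard zero lines. Put $d_j=\sum_{i:(i,j)\in\mathcal A}w_i$ and $\delta_i=\min\{d_j:(i,j)\in\mathcal A\}$. Order the rows by independent exponential variables with rates $w_i$.

The rows that contain the first nonzero entry of some column are linearly independent. Row $i$ is such a row with probability at least $w_i/\delta_i$. Therefore $\operatorname{rank}H\ge\sum_iw_i/\delta_i$.

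Since $d_j\ge\delta_i$ on $\mathcal A$, Cauchy–Schwarz gives
$$|\mathcal A\cap\Omega|^2\le\Big(\sum_{\mathcal A\cap\Omega}\frac1{\delta_i}\Big)\Big(\sum_{\mathcal A\cap\Omega}d_j\Big)\le\Big(pk\sum_i\frac{w_i}{\delta_i}\Big)\Big(pk\sum_jw_jd_j\Big).$$
The last sum equals $w(\mathcal A)$. ∎

**Lemma 6.** *Let $r\le n/8$. For almost every $(X,Y)$, the following statements hold for $L_0=XY^\top$.*

*(a) A matrix of rank below $r$ agrees with $L_0$ in at most $2rn$ entries.*

*(b) For every $I\subseteq[n]$ with $|I|\ge n/2$, the submatrix $X_I$ has rank $r$. If $\mathcal W\subseteq\mathbb R^I$ is spanned by $j\le n/8$ vectors, each with at most $\eta n$ nonzero entries, then $\dim(\mathcal W\cap\operatorname{col}X_I)\le4\eta j$. The same holds for $Y$.*

*(c) If a nonzero element of $T$ vanishes on a set $\mathcal P$, then some matrix of rank $r$ other than $L_0$ agrees with $L_0$ on $\mathcal P$.*

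*Proof.* There are finitely many index sets and supports, so we may treat each separately.

(a) We use the classical stabilization argument for secant varieties. Fix $\mathcal P$ with $|\mathcal P|>2rn$. Let $\mathcal V_l\subseteq\mathbb C^{\mathcal P}$ be the Zariski closure of the restrictions of matrices of rank at most $l$. Suppose $(XY^\top)_{\mathcal P}\in\mathcal V_{r-1}$ on a set of positive measure. Then this holds identically, so $\mathcal V_r=\mathcal V_{r-1}$. It follows that $\mathcal V_{r-1}$ is closed under adding restrictions of rank-one matrices, and hence equals $\mathbb C^{\mathcal P}$. This contradicts $\dim\mathcal V_{r-1}\le2rn$.

(b) The rank statement is standard. If the intersection has dimension $m\ge1$, then $X_IA=BD$. Here $B$ holds the sparse vectors, $D$ is $j\times m$, and $A$ is an $r\times m$ matrix that can be chosen to contain an $m\times m$ identity submatrix. Thus $m$ columns of $X_I$ are polynomial functions of the other columns and of at most $mr+mj+\eta nj$ further parameters. Such matrices form a null set unless $m|I|\le mr+mj+\eta nj$, and this inequality implies $m\le4\eta j$.

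(c) Outside a proper algebraic set, the Jacobian of $(X,Y)\mapsto(XY^\top)_{\mathcal P}$ has locally constant rank. The same is then true at $L_0$ for the map $L\mapsto L_{\mathcal P}$ on the manifold of rank-$r$ matrices. By the constant rank theorem, a nonzero kernel gives a fiber of positive dimension. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

We will use the following consequence of the subadditivity of $g$. If $L_0$ minimizes (1) for some $S_0$, then for every $H$,
$$\sum_jf(\sigma_j(L_0))-\sum_jf(\sigma_j(L_0-H))\le\frac1p\sum_{\mathcal O}g(|H_{ij}|).\tag{9}$$

For $0<\kappa'<\kappa$, let $\mathcal D$ consist of $b=\lfloor\kappa'h/w_+\rfloor$ indices of the heaviest class. Put $S_0=(\mathbf 1_{\mathcal D}\mathbf 1_{\mathcal D}^\top)_{\mathcal O}$. Since $ph/\log n\to\infty$, w.h.p. every line of this block contains $(1+o(1))p\kappa'hw_+$ observations. Thus $S_0$ is $\kappa/\sqrt r$-admissible.

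If $L_0$ is a minimizer, comparison with $L_0+\mathbf 1_{\mathcal D}\mathbf 1_{\mathcal D}^\top$ and (F3) give
$$(1-o(1))\kappa'^2h^2g(1)\le f(b).\tag{10}$$

*Proof of Theorem 1.* Take $1<\kappa'<\kappa$, and suppose that $L_0$ is a minimizer. By Lemma 1(c), the average of $|(L_0)_{ij}|$ over $\mathcal O$ is $c_0+o(1)<1$. Inequality (9) with $H=L_0$ and Jensen's inequality give
$$rf(\sigma_r(L_0))\le(1+o(1))n^2g(1).$$
Since $w_+\ge1$, we have $b\le(1+o(1))\kappa'\sigma_r(L_0)$. By concavity,
$$f(b)\le(1+o(1))\kappa'f(\sigma_r(L_0))\le(1+o(1))\kappa'h^2g(1).$$
This contradicts (10), because $g(1)>0$ and $\kappa'>1$. None of the error terms depends on the pair. ∎

*Proof of Proposition 1.* Write $\sigma_l=\sigma_l(L_0)$, $m=j-i+1$, $t=\sigma_j/k$ and $x=k\sqrt m/n$. A $k\times k$ corruption with constant value $t$ gives $k^2g(t)\le f(\sigma_j)$.

In (9), let $H$ be the sum of the singular components numbered $i$ through $j$. Its mean absolute entry is at most $\sigma_i\sqrt m/n$, so $mf(\sigma_j)\le n^2g(\sigma_i\sqrt m/n)$. Together, these inequalities give
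$$x^2g(t)\le g(xt\sigma_i/\sigma_j)\le\max(1,x\sigma_i/\sigma_j)\,g(t).$$
Hence $x\le\sigma_i/\sigma_j$.

For L1, the block gives $K\ge k$. Optimality at $S_0=0$ gives a matrix $F$ with $\|F\|_\infty\le1$ and $FV=KU$. Thus $K|U_i|\le\sqrt n$ for every $i$, which proves the second claim. ∎

### A.3 Proof of Theorem 2

**Part 1: a population inequality.** Define $\|H\|_w=\sum w_iw_j|H_{ij}|$ and $\|H\|_\diamond=\|H\|_1+h\|P_{T^\perp}H\|_*$. Also define
$$\beta(H)=\max\Big\{\sum m_{ij}|H_{ij}|:\ 0\le m_{ij}\le w_iw_j,\ \sum_jm_{ij}\le kw_i,\ \sum_im_{ij}\le kw_j\Big\}.$$
We claim that w.h.p., for all $H$,
$$K(\|L_0+H\|_*-\|L_0\|_*)+\|H\|_w-2\beta(H)\ge c\|H\|_\diamond.\tag{11}$$

Take $F_0$ and $s$ from Lemma 2, and decrease $s$ so that $w_+k\le(1-s)K$. Put $d=\lceil8w_+k/s\rceil$. Fix $\epsilon\le s/8$ so small that $4\epsilon d\le sK/4$ for all large $n$.

Let $(m_{ij})$ attain $\beta(H)$. The set $\Omega=\{(i,j):m_{ij}\ge s/8\}$ has degree at most $d$. Define $D_{ij}=(m_{ij}+\epsilon)\operatorname{sign}(H_{ij})$ on $\Omega$, and $D_{ij}=0$ elsewhere. By (F1), $\|D\|\le w_+k+\epsilon d$.

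Take $F_1$ from Lemma 3 and put $Z=F_1-F_0+D$. Then $\|Z\|\le w_+k+2\epsilon d\le d$. The entries of $Z$ are bounded by a constant, and its lines have $\ell_1$ norm at most $C_\epsilon d$. Sort a row by magnitude and split it into groups of $d$ entries. This gives
$$|Z_i\tilde V|\le\rho(d)\big(\sqrt d\,\|Z\|_\infty+\|Z_i\|_1/\sqrt d\big)=o(\sqrt d).$$
The same bound holds for columns, so $[Z]\le1$ for large $n$.

Take $G$ from Lemma 4 and set $F=F_0+Z-G$. Then $F=D$ on $\Omega$, and $|F_{ij}|\le w_iw_j-s+2\epsilon$ elsewhere. Moreover,
$$F=Z_0+P_{\tilde T^\perp}F,\qquad\|P_{\tilde T^\perp}F\|\le o(h)+w_+k+4\epsilon d\le(1-s/2)K.$$
The matrices $P_{T^\perp}Z_0$ and $P_{\tilde T^\perp}F$ have orthogonal row spaces and orthogonal column spaces. Therefore $P_TF=KUV^\top$ and $\|P_{T^\perp}F\|\le(1-s/2)K$.

The subgradient inequality for the nuclear norm now gives
$$K(\|L_0+H\|_*-\|L_0\|_*)\ge\langle F,H\rangle+\tfrac s2K\|P_{T^\perp}H\|_*.$$
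The quantity $F_{ij}H_{ij}+(w_iw_j-2m_{ij})|H_{ij}|$ is at least $\epsilon|H_{ij}|$ on $\Omega$, and at least $\frac s2|H_{ij}|$ elsewhere. Summing proves (11).

**Part 2: sampling.** Condition on $L_0$, and let $\delta_{ij}=\mathbf 1\{(i,j)\in\mathcal O\}$. Define
$$\Delta_n=\sup\Big|\sum_{i,j}(\delta_{ij}/p-w_iw_j)(|H_{ij}|-u_i-v_j)_+\Big|,$$
where the supremum is over $u,v\ge0$ and $H$ with $\|H\|_\diamond+h\|u\|_1+h\|v\|_1\le1$.

For $t\ge0$ we have $(|x|-t)_+=(x-t)_++(-x-t)_+$. Let $\xi_{ij}=\varepsilon_{ij}\delta_{ij}/p$, with independent random signs $\varepsilon_{ij}$. Symmetrization and contraction [13] give
$$\mathbb E\Delta_n\le C\,\mathbb E\Big(\|P_T\xi\|_\infty+\frac{\|\xi\|+\|\xi\mathbf 1\|_\infty+\|\xi^\top\mathbf 1\|_\infty}{h}\Big).$$
Here we used $|\langle\xi,H\rangle|\le\|P_T\xi\|_\infty\|H\|_1+\|\xi\|\|P_{T^\perp}H\|_*$.

By Lemma 1(a), both $\|P_T(e_ie_j^\top)\|_F^2$ and $\|P_T(e_ie_j^\top)\|_\infty$ are $O(r/n)$. The scalar and matrix Bernstein inequalities [10, 22] therefore give
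$$\mathbb E\Delta_n\le C\sqrt{\frac{r\log n}{np}}=o(1).$$

Taking $u=v=0$ shows that $p^{-1}\|H_{\mathcal O}\|_1\ge\|H\|_w-\Delta_n\|H\|_\diamond$. Next, linear programming duality gives
$$\beta(H)=\min_{u,v\ge0}\Big\{k\sum_iw_i(u_i+v_i)+\sum_{i,j}w_iw_j(|H_{ij}|-u_i-v_j)_+\Big\}.$$
A minimizing pair satisfies $h(\|u\|_1+\|v\|_1)\le C\|H\|_1$. For every admissible $\Omega$, this pair gives
$$\frac1p\|H_\Omega\|_1\le k\sum_iw_i(u_i+v_i)+\frac1p\sum_{\mathcal O}(|H_{ij}|-u_i-v_j)_+\le\beta(H)+C\Delta_n\|H\|_\diamond.$$
Combining these bounds with (11), we obtain w.h.p., for all $H$ and all admissible $\Omega$,
$$K(\|L_0+H\|_*-\|L_0\|_*)+\frac1p\big(\|H_{\mathcal O\setminus\Omega}\|_1-\|H_\Omega\|_1\big)\ge c\|H\|_1.$$

Take $\Omega=\operatorname{supp}S_0$. By the triangle inequality, the L1 objective $\mathcal Q$ satisfies
$$\mathcal Q(L_0+H)-\mathcal Q(L_0)\ge c\|H\|_1-\tfrac2p\|E_{\mathcal O}\|_1.\tag{12}$$
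This proves (i).

**Part 3: the converse.** Choose $\gamma'>\gamma$ and $\kappa'$ with $c_0\gamma'/w_+<\kappa'<\kappa$. Use the block corruption from Section A.2.

If $K\le c_0\gamma'h$, then $Kb\le c_0\gamma'\kappa'h^2/w_+$. This contradicts (10) for large $n$, so $L_0$ is not a minimizer.

For larger $K$, consider the convex function
$$\Xi\mapsto\gamma'n\|J-\Xi\|_*+\|\Xi\|_w\qquad\text{on }\mathcal B.$$
The subgradients of the nuclear norm at $J$ are the matrices $Z$ with $Z\mathbf 1=Z^\top\mathbf 1=\mathbf 1$ and $\|Z\|\le1$. Averaging over blocks preserves these conditions. If zero minimized the function, then (2) would be feasible with $\gamma'$, which is impossible. Hence some $\Xi\in\mathcal B$ satisfies
$$\gamma'n(\|J\|_*-\|J-\Xi\|_*)>\|\Xi\|_w.$$
Both sides scale as $n^2$, so the block values of $\Xi$ can be fixed independently of $n$. By Lemma 1(a) and (c), w.h.p. the matrix $H=\Xi\circ L_0$ violates (9) for every $K\ge c_0\gamma'h$. This proves (ii). ∎

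### A.4 Proof of Theorem 3

Fix $\eta\in(0,1/16]$ with $\kappa^2<(1-\eta)(1-8\eta)\lambda^2$. For $L=L_0+H$ with $\mathcal A=\operatorname{supp}H$, and for an admissible $\Omega$, put
$$\Delta=K(\operatorname{rank}L-r)+\hat w(\mathcal A)-2\hat w(\mathcal A\cap\Omega).$$
If $S_0$ is supported on $\Omega$, the objective at $L$ exceeds that at $L_0$ by at least $\Delta$. We show that w.h.p.
$$\Delta>0\quad\text{for every }H\ne0\text{ and every admissible }\Omega.\tag{13}$$

**Step 1: a uniform sampling bound.** For $I,I'\subseteq[n]$ and an integer $l\ge0$, consider the matrices
$$\operatorname{diag}(\mathbf 1_I)\,\Phi Y^\top+X\Psi^\top\operatorname{diag}(\mathbf 1_{I'})+R,\qquad\operatorname{rank}R\le l.\tag{14}$$
Their entries are polynomials of degree at most two in $m=r(|I|+|I'|)+2ln$ parameters. By (F5), there are at most $(3n^2)^m$ possibilities for their support $\mathcal A^\circ$ outside $I\times I'$.

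For a fixed set, Chernoff's bound gives
$$\Pr\{\hat w(\mathcal A^\circ)<(1-\eta)w(\mathcal A^\circ)-t/p\}\le e^{-\eta t}.$$
At most $n^{Cm}$ triples $(I,I',l)$ have a given value $m\ge1$. By a union bound, w.h.p. all these sets satisfy
$$\hat w(\mathcal A^\circ)\ge(1-\eta)w(\mathcal A^\circ)-C\big(r(|I|+|I'|)+ln\big)\frac{\log n}{p}.\tag{15}$$

**Step 2: a competitor differs from $L_0$ on a sparse set.** Suppose $\Delta\le0$, and note that $\hat w(\Omega)\le kn=o(n^2)$. If $\operatorname{rank}L<r$, Lemma 6(a) would give
$$\Delta\ge-\lambda^2n^2+(1-o(1))n^2-2rn/p-2kn>0.$$
Thus $\operatorname{rank}L=r+j$ with $j\ge0$. Since $\Delta\le0$, we have $j\le2kn/K=O(\sqrt r)$ and $\hat w(\mathcal A)\le2kn$. In particular, $\operatorname{rank}H\le3r$. Applying (15) with $I=I'=\emptyset$ gives $w(\mathcal A)=o(n^2)$.

Now let $I$ and $I'$ be the sets of rows and columns of $H$ that contain more than $\eta n$ nonzero entries. Both sets have size $o(n)$.

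**Step 3: the structure of the difference.** Let $H'$ be the submatrix of $H$ on $I^c\times I'^c$. Denote its rank by $j'$ and its support by $\mathcal A'$. Sylvester's rank inequality gives, for any two matrices of equal size,
$$\operatorname{rank}(A+B)\ge\operatorname{rank}A+\operatorname{rank}B-\dim(\operatorname{col}A\cap\operatorname{col}B)-\dim(\operatorname{row}A\cap\operatorname{row}B).$$
The row and column spaces of $H'$ are each spanned by $j'$ vectors with at most $\eta n$ nonzero entries. By Lemma 6(b),
$$r+j\ge\operatorname{rank}L_{I^c,I'^c}\ge r+(1-8\eta)j'.\tag{16}$$
In particular, $j'\le2j$.

The row space of $L_{[n],I'^c}$ has dimension at most $r+j$. It contains the row space of $L_{I^c,I'^c}$, which has dimension at least $r$ and lies in $\operatorname{col}Y_{I'^c}+\operatorname{row}H'$. It therefore lies in the sum of $\operatorname{col}Y_{I'^c}$ and a space of dimension at most $j+j'\le3j$.

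Consequently, $H_{I,I'^c}$ is a matrix of the form $\Phi Y_{I'^c}^\top$ plus a matrix of rank at most $3j$. The transposed argument applies to $H_{I^c,I'}$. Outside $I\times I'$, the matrix $H$ thus agrees with a matrix of the form (14) with $l=8j$.

**Step 4: comparing costs.** Put $z=|I|+|I'|$ and $\mathcal A^\circ=\mathcal A\setminus(I\times I')$. For large $n$, each of the $z$ selected lines has at least $\eta n/2$ elements in $\mathcal A^\circ$. Hence
$$w(\mathcal A^\circ)\ge w(\mathcal A')+w_-^2\eta nz/2.$$
Assumption 1 gives $r(\log n)/p=o(n)$ and $n(\log n)/p=o(h^2)$. So (15) yields
$$\hat w(\mathcal A)\ge(1-\eta)w(\mathcal A')+cnz-o(h^2)j.$$
On the other hand, admissibility and Lemma 5 give
$$2\hat w(\mathcal A\cap\Omega)\le2w_+kz+2k\sqrt{j'w(\mathcal A')}\le2w_+kz+(1-\eta)w(\mathcal A')+\frac{k^2j'}{1-\eta}.$$
Using (16), we conclude that
$$\Delta\ge\Big(\lambda^2-\frac{\kappa^2}{(1-\eta)(1-8\eta)}-o(1)\Big)h^2j+(cn-2w_+k)z.$$
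Both coefficients are positive for large $n$. Thus $\Delta\le0$ forces $j=z=0$. Then $j'=0$ by (16), so $H=0$. This proves (13). ∎

### A.5 Proof of Corollary 1

Throughout this proof, $n,L_0,\mathcal O$ and $\zeta$ are fixed.

(i) Suppose the claim fails. Then there are shape parameters tending to zero, allowed corruptions $S^{(m)}$, and feasible matrices $L^{(m)}\ne L_0$ whose objective is no larger than that of $L_0$. Pass to a subsequence on which the $S^{(m)}$ have a common support $\Omega$, and on which both $S^{(m)}$ and $L^{(m)}$ converge. The limiting corruption also has support $\Omega$.

If $a_m\to0$ and $x_m\to x$, then $\liminf\psi_{a_m}(x_m)\ge\mathbf 1\{x>0\}$. The objectives at $L_0$ converge to its rank plus cardinality objective. The limit of $L^{(m)}$ is therefore no worse than $L_0$ for that objective. By Theorem 3, $H^{(m)}=L^{(m)}-L_0\to0$.

For $a\le1$, we have $\psi_a'(x)\le2a/x^2$. Hence the terms for the leading $r$ singular values and for the entries in $\Omega$ change by $o(\|H^{(m)}\|)$. Since $\psi_a(x)\ge x$ on $[0,1]$, the remaining terms increase by at least
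$$K\sigma_{r+1}(L^{(m)})+p^{-1}\|H^{(m)}_{\mathcal O\setminus\Omega}\|_1.$$
This expression must therefore be $o(\|H^{(m)}\|)$.

Now $\sigma_{r+1}(L_0+H)=\|P_{T^\perp}H\|+O(\|H\|^2)$. Any limit point of $H^{(m)}/\|H^{(m)}\|$ is thus a nonzero element of $T$ that vanishes on $\mathcal O\setminus\Omega$. By Lemma 6(c), another matrix of rank $r$ agrees with $L_0$ on $\mathcal O\setminus\Omega$. That matrix has $\Delta\le0$, contradicting (13).

(ii) On any bounded interval, the Lipschitz constant of $\psi_a(x)-x$ tends to zero as $a\to\infty$. Singular values are Lipschitz functions of the matrix. For large $a_1,a_2$, the difference between the TL1 and L1 objectives therefore has Lipschitz constant at most $c/2$ with respect to $\|\cdot\|_1$ on the feasible set, uniformly in $S_0$. The claim follows from (12) with $E=0$. ∎

## References

[1] N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20, 2000.

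[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

[3] E. J. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM*, 58, 2011.

[4] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 21, 2011.

[5] Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory*, 59, 2013.

[6] Y. Cherapanamjeri, K. Gupta and P. Jain. Nearly optimal robust matrix completion. *ICML*, 2017.

[7] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

[8] A. Golovnev, O. Regev and O. Weinstein. The minrank of random graphs. *IEEE Trans. Inf. Theory*, 64, 2018.

[9] P. Gong, L. Lai and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.

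[10] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 57, 2011.

[11] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[12] D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 57, 2011.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] W. Li, W. Bian and K.-C. Toh. Robust principal component analysis with rank and cardinality regularization under matrix factorization. arXiv:2603.03107, 2026.

[15] Yu. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 56, 2010.

[16] Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang and W. Zhang. Robust principal component analysis via $\ell_0$ alternating minimization. arXiv:2610.41492, 2026.

[17] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. *NeurIPS*, 2014.

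[18] L. Rónyai, L. Babai and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14, 2001.

[19] S. Yu. Rotfel'd. The singular numbers of the sum of completely continuous operators. *Topics in Mathematical Physics*, 3, 1969.

[20] R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. *NeurIPS*, 2010.

[21] B. Szegedy. Limits of kernel operators and the spectral regularity lemma. *European J. Combin.*, 32, 2011.

[22] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[23] L. G. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

[24] M. Wang, W. Xu and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. *IEEE Trans. Inf. Theory*, 57, 2011.

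[25] K. Zhao, H. Zhang, J. Wang and Y. Lou. Transformed $\ell_1$ regularizations for robust principal component analysis: toward a fine-grained understanding. arXiv:2510.03624, 2025.
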